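# The Generalization Gap of Adam Persists at Global Minimizers of the Regularized Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam often generalizes worse than gradient descent (GD). Zou, Cao, Li and Gu proved that this can happen in two-layer convolutional networks trained with weight decay. They call the two outputs global solutions, but their guarantee is a small gradient and zero training error. We ask whether the gap can occur between actual global minimizers. In their data model it cannot: every network within a factor $\Omega(n)$ of the optimal objective generalizes, where $n$ is the sample size. For the same architecture with more patches, we construct a distribution on which Adam and GD, started at the same random point, both converge to global minimizers. GD has test error zero and Adam has test error above $0.99$. An isometry of the training objective exchanges the two solutions, so they have equal norms, training margins and Hessian spectra. With $K$ groups of features and $P$ patches, this happens at $n=\Theta(K\log P)$. We show that this order is optimal, because a constant factor more samples forces every global minimizer to generalize.

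## 1 Introduction

Adam (Kingma and Ba, 2015) trains neural networks quickly, but in image classification its solutions often have a higher test error than those of gradient descent (Wilson et al., 2017). Zou et al. (2021) explained this through feature learning. In their two-layer convolutional neural network (CNN) with weight decay, GD learns a shared feature while Adam memorizes noise. They also noted that weight decay removes the gap in convex problems, where it makes the minimizer unique.

These results leave two explanations open. Adam may generalize poorly because it stops at a poor stationary point of the regularized objective. In that case, comparing objective values would reveal the failure. Alternatively, Adam may solve the optimization problem exactly and still choose a bad solution. We therefore ask:

> *Can Adam and gradient descent generalize differently when both find global minimizers of the same regularized objective, and up to what sample size?*

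Our contributions are as follows.

- We construct a distribution on which both algorithms reach global minimizers in polynomial time, with test errors $0$ and at least $0.99$. The two minimizers are related by an orthogonal map that preserves every training logit. Training and test data have the same distribution.
- We bound the test error of every global minimizer by $O(K\log(nmP)/n)$ on a class of distributions that contains our example, where $m$ is the width. In the worst case over this class, Adam needs as many samples as the worst global minimizer, up to a constant.
- We prove that the gap of Zou et al. (2021) is an optimization failure. In their data model, a network with test error above $n/d$, where $d$ is the patch dimension, has objective at least $n/600$ times the optimum.

**Notation.** We write $[z]_+=\max\{z,0\}$ and $[K]=\{1,\dots,K\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Positive constants $c,C$ depend only on the activation exponent $q$ and on Adam's parameters $\beta_1,\beta_2$. Throughout, $n$ is sufficiently large in terms of these three numbers. We write $a\ll b$ for $a=o(b)$.

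## 2 Related Work

**Generalization gap between Adam and gradient descent.** The closest work is Zou et al. (2021). Tang et al. (2025) extended it to large-batch Adam and AdamW and showed that small batches help. Li et al. (2025) proved a similar failure for sign descent in transformers, and Vasudeva et al. (2025) gave a setting that favors Adam. These works do not establish a gap between global minimizers of a common regularized objective.

**Dependence on the basis.** DePavia et al. (2025) showed that small rotations can change the decision boundary learned by sign descent on an unregularized population correlation loss. Treny Ortega (2026) found that spreading a shortcut over more coordinates changes how much AdamW relies on it. We also use this sensitivity to the basis, here to decide an exact tie between global minimizers.

**Good and bad empirical minimizers.** Shalev-Shwartz et al. (2010) and Feldman (2016) built bad minimizers from many random directions, some of which fit the whole sample by chance. Our spurious features use this idea. Daniely et al. (2015) separated good from bad empirical risk minimizers in multiclass learning. Zhou et al. (2020) attributed Adam's gap to sharpness, while Wen et al. (2023) showed that flattest models need not generalize. In our example the good and bad minimizers are equally flat, and each is reached by a standard optimizer.

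**Proof techniques.** The competition among neurons under GD follows the lottery argument of Allen-Zhu and Li (2023). The comparison of Adam with sign descent appears in Balles and Hennig (2018) and Zou et al. (2021). To handle coordinates whose gradient is nearly zero, we adapt a bound on Adam's average update due to Xie and Li (2024). Our upper bound uses the covering method of Zhang (2002) and the symmetrization of Shawe-Taylor et al. (1998).

## 3 Problem Setup and Preliminaries

We train on $n$ independent examples $(\mathbf x_i,y_i)$. Each input consists of $P$ patches in $\mathbb R^d$.

**Data model.** Every example belongs to one of $K$ groups. A group has true features, which always agree with the label, and spurious features, which agree with it only with probability $p$.

**Definition 3.1.** Let $1\le K\le n/(9\log n)$, $p\in[1/n,1/2]$ and $\vartheta\ge0$. Set
$$M=\lceil np^{-2n/K}\rceil,\qquad R=n^3M,\qquad P=R+M,\qquad d=2KP.$$
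Label the standard basis of $\mathbb R^d$ as $\mathbf e_{k,a},\mathbf e'_{k,a}$ for $k\in[K]$, $a\in[P]$. The *true* features are $\mathbf v_{k,a}=\mathbf e_{k,a}$ for $a\le R$. The *spurious* features are $\mathbf v_{k,a}=\cos\vartheta\,\mathbf e_{k,a}+\sin\vartheta\,\mathbf e'_{k,a}$ for $a>R$. An example is drawn as follows.

1. Draw $y\in\{\pm1\}$ and $k\in[K]$ uniformly and independently.
2. Set $b_a=1$ for $a\le R$. Independently for each $a>R$, set $b_a=1$ with probability $p$ and $b_a=-1/2$ otherwise.
3. Let the $a$-th patch be $\mathbf x^{a}=y\,b_a\mathbf v_{k,a}$.

**Two-layer CNN model.** We use the network of Zou et al. (2021). For $j\in\{\pm1\}$ and $q\ge3$, let
$$F_j(\mathbf W,\mathbf x)=\sum_{r=1}^m\sum_{a=1}^P\sigma(\langle\mathbf w_{j,r},\mathbf x^a\rangle),\qquad\sigma(z)=[z]_+^q.$$
The entries of $\mathbf W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables. The *margin* of an example is $f=F_y-F_{-y}$, and $f_i$ is the margin of the $i$-th training example. The test error is $\mathbb P(f\le0)$.

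**Training objective.** Both algorithms minimize the cross-entropy loss with weight decay,
$$L(\mathbf W)=\frac1n\sum_{i=1}^n\log(1+e^{-f_i})+\frac\lambda2\|\mathbf W\|_F^2 .$$
We write $L^*=\min L$ and $\rho=\log(1/\lambda)$.

**Training algorithms.** Let $g_t=\nabla L(\mathbf W^{(t)})$. GD sets $\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta g_t$. For $0\le\beta_1\le\beta_2<1$ and $\mu_{-1}=\nu_{-1}=0$, Adam sets $\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta A_t$, where, entrywise,
$$\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)g_t,\qquad\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,\qquad A_t=\frac{\mu_t}{\sqrt{\nu_t}+\epsilon}.$$

**Condition 3.2.** Let $N=nmP$, and let $C_0=C_0(q)$ be a sufficiently large constant. The numbers $\phi,\sigma_0,\lambda,\epsilon,\eta$ are positive and satisfy
$$\phi\le N^{-2q^2},\quad\sigma_0\le\phi^3,\quad e^{-n^2}\le\lambda\le\sigma_0^{q-1},\quad\epsilon\le\lambda^{C_0},\quad\eta\log(1/\epsilon)\le\lambda^{C_0}.$$

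For comparison, Zou et al. (2021) allow $\lambda$ up to about $\sigma_0^{q-1}/n$. They use a larger initialization and $\epsilon=0$.

## 4 Main Results

**Theorem 4.1 (Gap between global minimizers).** Assume Condition 3.2 and draw the data from Definition 3.1 with $\vartheta=\phi$. With probability at least $1-n^{-1}$, there are global minimizers $\mathbf W^*_{\rm GD}$ and $\mathbf W^*_{\rm Adam}$ of $L$ with the following properties.

1. **Optimization.** For all $t\ge\lambda^{-19}/\eta$, each algorithm is within Frobenius distance $\lambda^2$ of its minimizer. GD converges to $\mathbf W^*_{\rm GD}$. If also $\eta\le\lambda^{C_0}\epsilon$, then Adam converges to $\mathbf W^*_{\rm Adam}$.
2. **Generalization.** The margin of $\mathbf W^*_{\rm GD}$ is at least $\rho/2$ on every test example. The margin of $\mathbf W^*_{\rm Adam}$ is at most $-\rho/2^{q+1}$ with probability at least $(1-p)^2$.
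3. **Symmetry.** There is an orthogonal map $Q$ of parameter space such that $Q\mathbf W^*_{\rm GD}=\mathbf W^*_{\rm Adam}$ and $F_j(Q\mathbf W,\mathbf x_i)=F_j(\mathbf W,\mathbf x_i)$ for all $\mathbf W,i,j$.

If instead $\vartheta=0$, then with the same probability part 1 holds with $\mathbf W^*_{\rm Adam}=\mathbf W^*_{\rm GD}$, and the test error is zero.

For example, take $K=\lfloor n/(9\log n)\rfloor$, $p=1/200$ and $m\le\mathrm{poly}(n)$. The dimension is then polynomial in $n$, all parameters in Condition 3.2 can be inverse polynomials, and Adam's test error exceeds $0.99$. The error bounds also hold for the iterates in part 1, whose margins differ from those of the minimizers by at most $N^q\lambda^2=o(1)$.

By part 3, the two solutions have the same Frobenius norm, training margins and Hessian spectrum. They also have the same loss under isotropic random perturbations and the same worst loss in a Euclidean ball of any radius. None of these quantities can detect the gap.

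The example uses many groups or many patches. The next theorem shows that this is necessary. Call a distribution *$(K,B)$-separable* if there are mutually orthogonal subspaces $E_1,\dots,E_K\subseteq\mathbb R^d$ and weights $\mathbf V_1,\dots,\mathbf V_K$ with $\|\mathbf V_k\|_F\le B$ such that, almost surely:

- the $d\times P$ matrix of patches has spectral norm at most $1$;
- for some $k$, all patches lie in $E_k$ and $\mathbf V_k$ has margin at least $1$.

When $K=1$, no subspace structure is required.

**Theorem 4.2 (Matching upper bound).** For every $(K,B)$-separable distribution and $0<\lambda\le n^{-5}$, with probability at least $1-n^{-1}$, every global minimizer of $L$ has test error at most
$$\frac{CB^{2q}K\log(nmP)}{n}.$$

Definition 3.1 is $(K,\sqrt2)$-separable, using one true feature for each class. For fixed $p$ and polynomial width, both $K\log P$ and $K\log(nmP)$ are $\Theta(n)$. Thus, for every $K$ in the allowed range, the sample size in Theorem 4.1 is within a constant factor of the largest at which any global minimizer can have constant error.

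Finally, we consider the data model of Zou et al. (2021). Its label is uniform, and its two patches are $y\mathbf e_1$ and $\boldsymbol\xi-\alpha y\mathbf e_1$. The vector $\boldsymbol\xi$ has independent $\mathcal N(0,\sigma_p^2)$ entries on a uniformly random set of $d_0$ coordinates from $\{2,\dots,d\}$, and zeros elsewhere. With $d$ a sufficiently large power of $n$, their parameters satisfy
$$n\le d_0=O(\sqrt d/n^2),\qquad d_0\sigma_p^2\le\tfrac12,\qquad0\le\alpha\le n^{-1/2},\qquad0<\lambda\le n^{-5}.\tag{4.1}$$

**Theorem 4.3 (The original model).** Under (4.1), with probability at least $1-n^{-1}$, every $\mathbf W$ with $L(\mathbf W)\le nL^*/600$ has test error at most $n/d$.

In particular, the poorly generalizing solution in their theorem cannot be a global minimizer, or even an approximate one.

## 5 Proof Outline of the Main Results

We outline the proof of Theorem 4.1 for $\vartheta\in\{0,\phi\}$. The lemmas in this section hold on the high-probability event of Lemma A.1. Complete proofs are in the appendices.

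A *unit* is a tuple $u=(j,r,k,a)$. Its coordinates are
$$w_u=j\langle\mathbf w_{j,r},\mathbf e_{k,a}\rangle,\qquad w'_u=j\langle\mathbf w_{j,r},\mathbf e'_{k,a}\rangle,\qquad z_u=w_u\cos\phi_u+w'_u\sin\phi_u,$$
where $\phi_u=0$ for true features and $\phi_u=\vartheta$ for spurious ones. The unit is *tilted* if $\phi_u>0$. It is *consistent* if $b_{i,a}=1$ for every training example $i$ in group $k$. There are at most $N$ units and $2N$ parameters. We extend $(z_u)$ to an orthonormal coordinate system of parameter space.

The *cell* $\kappa=(j,k)$ contains the units with these two indices. Let $I_\kappa$ be the training examples with label $j$ in group $k$, and let $\bar\kappa=(-j,k)$. For $i\in I_\kappa$,
$$f_i=\sum_{u\in\kappa}\sigma(b_{i,a}z_u)-\sum_{u\in\bar\kappa}\sigma(-b_{i,a}z_u),\tag{5.1}$$
where $a$ is the feature index of $u$. The same formula holds for test examples.

**Lemma 5.1 (Global minimizers).** There are positive numbers $Z_\kappa$ with $Z_\kappa^q\in[\rho/2,2\rho]$ for which the global minimizers are exactly the following points: one consistent unit in each cell $\kappa$ has $z_u=Z_\kappa$, and all other coordinates of the orthonormal system are zero.

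The unit that an algorithm will select in a cell is called its *leader* and is denoted by $*$. For GD, and for Adam with $\vartheta=0$, we define it as the true unit with the largest initial $w_u$. For Adam with $\vartheta=\phi$, we define it as the consistent spurious unit with the largest initial $w_u$.

### 5.1 Proof sketch for Adam

We first replace Adam by a continuous path. Put $\gamma=\lambda^{10}$ and $\mathcal T=\lambda^{-9}$. A *sign path* is a curve $\mathbf W(s)$, $0\le s\le\mathcal T$, that starts at $\mathbf W^{(0)}$ and satisfies two conditions. Every entry $w$ is $1$-Lipschitz in $s$, and $\dot w=-\operatorname{sgn}(\partial L/\partial w)$ for almost every $s$ at which $|\partial L/\partial w|>\gamma$.

**Lemma 5.2 (Closeness to a sign path).** Some sign path satisfies $\|\mathbf W(s)-\mathbf W^{(\lfloor s/\eta\rfloor)}\|_F\le\lambda^6$ for all $s\le\mathcal T$, where $\mathbf W^{(t)}$ are the Adam iterates.

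Sign paths are not unique, and the next two lemmas hold for all of them. Put
$$s_0=1/N,\qquad s_1=\tfrac14(mM)^{-1/q},\qquad\delta=N^{-q^2-q-2},\qquad\Delta_0=\sigma_0N^{-4}.$$

**Stage I: Removing inconsistent features.** At first, growing units move at the same speed, whatever the size of their gradients. As the loss decreases, weight decay starts to reverse them. It reverses the inconsistent units first.

**Lemma 5.3.** Each cell has a time $s_2\in(2s_0,s_1]$ such that $w_*(s)=w_*(0)+s$ on $[0,s_2]$. At time $s_2$, every unit of the cell that is inconsistent or has $w_u\le0$ satisfies $|w_u|\le w_*-4\delta$.

**Stage II: Breaking the tie.** The remaining units are interchangeable in the objective. However, a tilted unit has a second moving coordinate, which gives it a relative advantage of order $\phi^2$. This exceeds every difference present at initialization.

**Lemma 5.4.** There is $s_*\in[s_1,\mathcal T]$ at which $\|\nabla L\|_1\le\lambda^9$ and, in every cell,
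$$s_0\le z_*\le2N^q,\qquad|z_u|\le z_*-\Delta_0/2\quad\text{for all }u\ne *.$$

Near a stationary point, a unit that trails its leader must be almost zero. Hence $\mathbf W(s_*)$ is close to a global minimizer, and local strong convexity keeps Adam there.

### 5.2 Proof sketch for gradient descent

GD is unaffected by the tilt. Each step multiplies $z_u$ by a factor, and this factor is largest for the leader. The initial ranking therefore decides the outcome. It favors a true feature because true features are more numerous.

**Lemma 5.5.** For some $t\le\lambda^{-19}/\eta$, GD is within $\lambda^6$ of the global minimizer that selects its leaders.

## 6 Conclusion and Future Work

Exact minimization of the weight decay objective does not remove the generalization gap between Adam and GD. On $(K,O(1))$-separable data, a gap between global minimizers can last up to a sample size of order $K\log(nmP)$, and no further. The original two-patch model admits no such gap.

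Our example is a worst-case construction with exact ties, full batches and small initialization. It remains open how often similar ties occur in natural data, and whether mini-batch noise changes how Adam resolves them. We also do not claim that the dependence on $B$ in Theorem 4.2 is optimal.

## Appendix A. Proof of Theorem 4.1: Gap Between Global Minimizers

### A.1 Preliminaries

Set $\bar\sigma=N\sigma_0$, $\omega=\lambda^9$, $\Delta=N^{-q-1}$ and $\Lambda=N^{q^2}$. Condition 3.2 and $N\ge n^5$ give
$$\omega\ll\Delta_0\ll\bar\sigma\ll\phi^2/N,\qquad\phi\bar\sigma\ll\Delta_0,\qquad\phi N^q\ll\delta\ll\Delta/\Lambda,\qquad\Delta\ll s_0\ll s_1.$$
We use these relations without further comment.

On the cube $\|\mathbf W\|_\infty\le\lambda^{-10}$, both $\|\nabla L\|_\infty$ and the absolute row sums of $\nabla^2L$ are bounded by a polynomial in $N$ and $1/\lambda$. Fix a common bound $H=\lambda^{-C_1(q)}\ge\mathcal T$. Since the Hessian is symmetric, $H$ also bounds its spectral norm. Put $\zeta=\gamma/(4H)$, and choose $C_0\ge q$ so that $\lambda^{C_0}\le\zeta^6$.

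**Lemma A.1.** With probability at least $1-n^{-1}$, the following hold at initialization.

1. Every $I_\kappa$ is nonempty, and all $|w_u|,|w'_u|,|z_u|$ are at most $\bar\sigma$.
2. In every cell, at least $mR/4$ true units and at least one consistent spurious unit have $w_u\ge\sigma_0/2$.
3. Distinct units satisfy $|w_u-w_{u'}|\ge\Delta_0$ and $\big||z_u|-|z_{u'}|\big|\ge\Delta_0$.
4. In every cell, the largest $z_u$ among true units exceeds $|z_{u'}|$ for every spurious $u'$.

*Proof.* Each of the families $(w_u)$ and $(z_u)$ is i.i.d. $\mathcal N(0,\sigma_0^2)$. Part 1 fails with probability at most $2Ke^{-n/(2K)}+6Ne^{-N^2/2}$.

By the Chernoff bound, all groups have at most $2n/K$ examples except with probability $Ke^{-n/(3K)}$. Given this, each spurious feature is independently consistent with probability at least $p^{2n/K}$. Also $\mathbb P(w_u\ge\sigma_0/2)>0.3$. Considering only $r=1$, a cell lacks the required spurious unit with probability at most $e^{-0.3n}$. Hoeffding's inequality gives the count of true units.

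A union bound over pairs shows that part 3 fails with probability $O(N^{-2})$. By exchangeability, applied to $z_{u'}$ and to $-z_{u'}$, part 4 fails with probability at most $4KM/P$. The total failure probability is $O(n^{-2})$. ∎

**The gradient.** Let $\ell_i=1/(1+e^{f_i})$. For $u\in\kappa$ with $\varsigma=\operatorname{sgn}z_u$, define
$$c_\kappa=\frac1n\sum_{i\in I_\kappa}\ell_i,\qquad c_u=\frac1n\sum_{i\in I_\kappa}\ell_i\sigma(\varsigma b_{i,a})-\frac1n\sum_{i\in I_{\bar\kappa}}\ell_i\sigma(-\varsigma b_{i,a}),$$
$$h_u=\frac{qc_u|z_u|^{q-2}}\lambda,\qquad\tau=\tau_\kappa=\Big(\frac\lambda{qc_\kappa}\Big)^{1/(q-2)}.$$
Differentiating (5.1) and using $c_u\le c_\kappa$ gives
$$\frac{\partial L}{\partial z_u}=\lambda z_u(1-h_u),\qquad h_u\le(|z_u|/\tau)^{q-2}.\tag{A.1}$$
Equality holds on the right when $u$ is consistent and $z_u>0$. A true unit with $z_u<0$ has $h_u\le0$. In directions orthogonal to all $z_u$, only weight decay acts.

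If all units of a cell have $|z_u|\le3s_0$, then $f_i\le N(3s_0)^q\le1$ on $I_\kappa$. Hence
$$\max_{u\in\kappa}|z_u|\le3s_0\quad\Longrightarrow\quad c_\kappa\ge\frac1{4n}\ \text{ and }\ \tau\le\sigma_0.\tag{A.2}$$

**Proof of Lemma 5.1.** Let $\pi_\kappa=|I_\kappa|/n$ and $\Phi_\kappa(z)=\pi_\kappa\log(1+e^{-z^q})+\lambda z^2/2$ for $z\ge0$. Then
$$\Phi_\kappa'(z)=\lambda z(1-\psi(z)),\qquad\psi(z)=\frac{q\pi_\kappa z^{q-2}}{\lambda(1+e^{z^q})},\qquad z(\log\psi)'(z)=q-2-\frac{qz^q}{1+e^{-z^q}}.$$
The last expression is strictly decreasing, so $\psi$ is unimodal. It tends to zero at $0$ and at infinity. Using $\lambda\le\sigma_0^{q-1}$, we also have
$$\psi\ge2\ \text{ on }[\sigma_0/2,2],\qquad(\log\psi)'\le-1\ \text{ on }[2,\infty).\tag{A.3}$$
Thus $\psi=1$ has two roots. Since $\Phi_\kappa(2)<\Phi_\kappa(0)$, the larger root $Z_\kappa>2$ is the unique minimizer of $\Phi_\kappa$. The equation $\psi(Z_\kappa)=1$ gives $1/(n\lambda)\le1+e^{Z_\kappa^q}\le qZ_\kappa^q/\lambda$, and hence $Z_\kappa^q\in[\rho/2,2\rho]$.

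For any $\mathbf W$, let $Y_\kappa=(\sum_{u\in\kappa}z_u^2)^{1/2}$. By (5.1), $f_i\le\sum_{u\in\kappa}|z_u|^q\le Y_\kappa^q$ on $I_\kappa$. Therefore
$$L(\mathbf W)\ge\sum_\kappa\Phi_\kappa(Y_\kappa)\ge\sum_\kappa\Phi_\kappa(Z_\kappa).$$
The points in the lemma attain equality. Conversely, equality forces the orthogonal coordinates to vanish and $Y_\kappa=Z_\kappa$. Since $q>2$, it also forces exactly one nonzero unit per cell. That unit must have $z_u>0$ and $b_{i,a}=1$ on $I_\kappa$. It must contribute nothing on $I_{\bar\kappa}$, so $b_{i,a}=1$ there too. ∎

**Lemma A.2 (Identifying the minimizer).** Suppose $\|\nabla L(\mathbf W)\|_F\le\lambda^9$. Suppose every cell has a consistent unit $*$ with $z_*\ge\sigma_0/2$ and $h_u\le(1-\lambda)h_*$ for all its other units. Then $\mathbf W$ is within $\lambda^6$ of the global minimizer that selects these units.

*Proof.* The orthogonal coordinates have total norm at most $\lambda^8$. By (A.1), $|1-h_*|\le2\lambda^8/\sigma_0\le\lambda^7$. Every other unit therefore has $1-h_u\ge\lambda/2$, so these units have total norm at most $2\lambda^7$.

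It follows that $|f_i-z_*^q|\le\lambda^7$ on $I_\kappa$, and so $|\log\psi(z_*)|\le|\log h_*|+\lambda^7\le3\lambda^7$. By (A.3), $z_*>2$ and $|z_*-Z_\kappa|\le3\lambda^7$. The total distance is at most $(3+3\sqrt{2K})\lambda^7\le\lambda^6$. ∎

### A.2 Proof for Adam

**Proof of Lemma 5.2.** We work with one entry at a time and set $g_t=\nu_t=0$ for $t<0$. Jensen's inequality and $\beta_1\le\beta_2$ give
$$\mu_t^2\le(1-\beta_1)\sum_{i\ge0}\beta_1^ig_{t-i}^2\le\frac{1-\beta_1}{1-\beta_2}\nu_t.$$
Thus $|A_t|\le C$, and the iterates stay in the cube for $t\le2\mathcal T/\eta$.

While they are in the cube, $|g_{t-i}-g_t|\le CH\eta i$ for $0\le i\le t$. The triangle inequality for weighted $\ell_1$ and $\ell_2$ norms then bounds both $|\mu_t-g_t|$ and $\big|\sqrt{\nu_t}-|g_t|\big|$ by $\beta_2^{t+1}|g_t|+CH\eta$. Since
$$|g_t|A_t-g_t=(\mu_t-g_t)-A_t(\sqrt{\nu_t}+\epsilon-|g_t|),$$
we obtain
$$|g_t|\,|A_t-\operatorname{sgn}g_t|\le C\big(\beta_2^{t+1}|g_t|+H\eta+\epsilon\big).\tag{A.4}$$

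Next we bound the average update, following Xie and Li (2024). Let $V_t=\nu_t+\epsilon^2$, so that $g_t^2\le(V_t-\beta_2V_{t-1})/(1-\beta_2)$. Substituting into the Jensen bound gives
$$\mu_t^2\le V_t+\bar\beta\sum_{i\ge1}\beta_1^{i-1}(V_t-V_{t-i}),\qquad\bar\beta=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\ge0.$$
Because $1-x\le\log(1/x)$, we get
$$A_t^2\le1+\bar\beta\sum_{i\ge1}\beta_1^{i-1}\log(V_t/V_{t-i}).$$
Split the iterations into blocks of length $J=\lceil\zeta^3/\eta\rceil\ge\zeta^{-3}\log(1/\epsilon)$. Over a block, $\sum_t\log(V_t/V_{t-i})$ telescopes to at most $i\log(1+H^2/\epsilon^2)\le5i\log(1/\epsilon)$. Hence the block average of $A_t$ has absolute value at most $1+C\zeta^3$.

Define a piecewise linear path with one piece of duration $J\eta\le2\zeta^3$ per block. If $|g_t|\ge\gamma/2$ at the first step of the block, use velocity $-\operatorname{sgn}g_t$. Otherwise use the block average of $-A_t$, clipped to $[-1,1]$.

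In the first case, $g_t$ keeps its sign and $|g_t|\ge\gamma/4$ throughout the block. By (A.4) in this case, and by the average bound in the other, the chosen velocity is within $C\zeta^3$ of Adam's average velocity in every block after the first. Consequently, a point of the path and an iterate in the same block differ entrywise by at most $C\zeta^3(\mathcal T+1)\le\zeta$.

Their gradients differ entrywise by at most $H\zeta=\gamma/4$. Whenever a partial derivative on the path exceeds $\gamma$ in absolute value, the first case therefore applies with the correct sign. So the path is a sign path. Finally, $\sqrt{2N}\zeta\le\lambda^6$. ∎

**Rules for sign paths.** Fix a sign path. Define the *targets*
$$\theta_u=h_uz_u\cos\phi_u,\qquad\theta'_u=\theta_u\tan\phi_u.$$
The partial derivatives in $w_u$ and $w_u'$ are $\lambda(w_u-\theta_u)$ and $\lambda(w'_u-\theta'_u)$. An entry therefore *rises* at speed one when it is more than $\omega$ below its target. It *falls* at speed one when it is more than $\omega$ above it. No entry moves faster, so a difference of two entries cannot increase while the first falls or the second rises. Also $|w_u(s)|,|w'_u(s)|\le\bar\sigma+s$.

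We repeatedly use a *barrier principle*. If a Lipschitz function $G$ starts at or below $b$, and $\dot G\le0$ almost everywhere on $\{b<G<b'\}$ for some $b'>b$, then $G$ stays at or below $b$. For example, a negative true unit has a nonnegative target, so true units always satisfy $w_u\ge-\bar\sigma$.

**Lemma A.3 (Initial growth and boundedness).**

1. On $[0,2s_0]$, every consistent unit with $w_u(0)\ge\sigma_0/2$ has $w_u(s)=w_u(0)+s$. If it is tilted, then also $w'_u(s)=w'_u(0)+s$.
2. On $[0,s_1]$, all $\ell_i\ge\lambda/(24q)$. In no cell can all the true units from Lemma A.1(2) rise throughout $[0,s_1]$.
3. There is $s_*\in[s_1,\mathcal T]$ with $\|\nabla L(\mathbf W(s_*))\|_1\le\lambda^9$ and $\|\mathbf W(s)\|_\infty\le N^q$ on $[0,s_*]$.

*Proof.* (1) On this interval (A.2) applies. As long as the claimed identities hold, we have $z_u\ge w_u/2$ and $w'_u\le2Nw_u$. Thus $\theta_u\ge cw_u/(n\sigma_0)>w_u+\omega$. For a tilted unit, also $\theta'_u\ge c\phi w_u/(n\sigma_0)>w'_u+\omega$. These strict inequalities let the identities continue to time $2s_0$.

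(2) Fix a cell and let $S=\sum\max\{w_u,s_0\}^q$, summed over its true units. For $s\le s_1$, the spurious units contribute at most $2mM(2s_1)^q\le1/4$ to (5.1) in absolute value. The floor at $s_0$ and the true units of the opposite cell account for at most $Ns_0^q+N\bar\sigma^q$. Therefore, on $I_\kappa$,
$$|f_i-S|\le1,\qquad e^{-S}/4\le\ell_i\le3e^{-S}.$$
All entries are at most $1$ in absolute value up to time $s_1$. So a true unit with $w_u\ge s_0$ satisfies
$$N^{-q}e^{\rho-S}\le h_u\le3qe^{\rho-S}.\tag{A.5}$$
If $S>\rho+\log(6q)$, all such units fall. The barrier principle gives $S\le\rho+\log(6q)$, which proves the bound on $\ell_i$. If the $mR/4$ true units rose throughout $[0,s_1]$, we would have $S(s_1)\ge4^{-q-1}n^3$. This is impossible because $\rho\le n^2$.

(3) Let $\rho_-=\rho-\log(2N^q)$. By (A.5), all true units above $s_0$ rise while $S<\rho_-$. Parts 1 and 2 show that $S\ge\rho_-$ at some time in $[0,s_1]$. The barrier principle then gives $S(s_1)\ge\rho_-$. This holds in every cell, so
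$$L(\mathbf W(s_1))\le e^{1-\rho_-}+N\lambda\le7N^q\lambda.$$
Along a sign path, $\frac{d}{ds}L\le-\|\nabla L\|_1+4N\gamma$. Let $s_*$ be the first time at or after $s_1$ at which $\|\nabla L\|_1\le\lambda^9$. Between $s_1$ and $s_*$, the objective decreases at rate at least $\lambda^9/2$. Hence $s_*$ exists, $s_*\le s_1+14N^q\lambda^{-8}\le\mathcal T$, and $\|\mathbf W\|_F^2\le14N^q$ on $[s_1,s_*]$. ∎

From now on $s\le s_*$. The bound on the entries and (5.1) give $|\dot f_i|\le\Lambda$. Since $|\frac d{ds}\log\ell_i|\le|\dot f_i|$, we have
$$\Big|\frac d{ds}\log c_\kappa\Big|\le\Lambda,\qquad\Big|\frac d{ds}\log\tau\Big|\le\Lambda.\tag{A.6}$$
Also $|z_u-w_u|\le2\phi N^q\ll\delta$. This gives two further rules.

**(R1)** *If $u$ is consistent and $w_u\ge\tau+\delta$, then $w_u$ rises.* Indeed, $z_u\ge\tau+\delta/2$, so
$$h_uz_u\ge z_u^2/\tau\ge2z_u-\tau\ge z_u+\delta/2,$$
which implies $\theta_u>w_u+\omega$.

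**(R2)** *If $h_u\le(|z_u|/\tau')^{q-2}$ and $\delta\le|w_u|\le\tau'-\delta$, then $|w_u|$ falls.* Here $z_u$ has the sign of $w_u$, and $\theta_u\operatorname{sgn}w_u\le z_u^2/\tau'$. Both $|z_u|$ and $\tau'-|z_u|$ are at least $\delta/2$, so $z_u^2/\tau'\le|z_u|-\delta/4<|w_u|-\omega$. By (A.1), the hypothesis on $h_u$ always holds with $\tau'=\tau$.

**Proof of Lemma 5.3.** By (A.2), $\tau(2s_0)\le\sigma_0$. Let $s_2$ be the first time after $2s_0$ at which $\tau(s)=s-\delta$. Until then, (R1) shows that $w_u$ continues to rise for every unit in Lemma A.3(1), including the leader. Lemma A.3(2) implies that $s_2$ exists and is at most $s_1$.

On $[2s_0,s_2]$ we have $\tau\le1$, so $|\dot\tau|\le\Lambda$. Since $10\delta\Lambda\ll\Delta$, the interval $\mathcal I=[s_2-10\delta,s_2]$ lies after $2s_0$, and
$$\tau\ge s_2-\Delta/2\ge s_0\quad\text{on }\mathcal I.$$

Suppose that $u$ is inconsistent or has $z_u<0$. Then, on $\mathcal I$,
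$$c_u\le c_\kappa-\frac{2^{-q}\lambda}{24qn}.$$
For $z_u>0$, this holds because some example in the group has $b_{i,a}=-1/2$, and that example lowers $c_u$ by at least $2^{-q}\ell_i/n$. For $z_u<0$, it holds because $c_u\le2^{-q}c_\kappa$. In both cases we use Lemma A.3(2).

Now $\tau^{2-q}-(\tau+\Delta)^{2-q}\le q\Delta N^{q-1}=qN^{-2}\ll1/n$. Therefore $h_u\le(|z_u|/(\tau+\Delta))^{q-2}$. Also $|w_u|\le s_2+\bar\sigma\le\tau+\Delta-\delta$. By (R2), $|w_u|$ falls whenever it is at least $\delta$.

Finally, let $u$ be inconsistent or have $w_u(s_2)\le0$, and suppose $|w_u(s_2)|>s_2-4\delta$. Then $w_u$ keeps its sign and $|w_u|\ge\delta$ throughout $\mathcal I$. It follows that $|w_u|$ falls on the whole interval, giving $|w_u(s_2)|\le s_2+\bar\sigma-20\delta$, a contradiction. Hence $|w_u(s_2)|\le s_2-4\delta\le w_*(s_2)-4\delta$. ∎

**Proof of Lemma 5.4.** Fix a cell. Let $s'\le s_*$ be maximal such that $w_*\ge s_0$ on $[s_2,s']$. We compare the leader with the other units up to time $s'$, and then show that $s'=s_*$.

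*Step 1: units that are far behind stay behind.* Suppose $-4\delta<|w_u|-w_*<-3\delta$. If $w_*\ge\tau+\delta$, the leader rises. Otherwise $\delta\le|w_u|\le\tau-\delta$, so $|w_u|$ falls. By the barrier principle, the inequality $|w_u|\le w_*-4\delta$ persists once it holds at a time in $[2s_0,s']$.

Fix $s\in[s_2,s']$, and call $u\ne *$ a *contender* if $|w_u(s)|>w_*(s)-4\delta$. A contender satisfies this inequality throughout $[2s_0,s]$. By Lemma 5.3 it is consistent, and $w_u,z_u\ge s_0/2$ on that interval. Steps 2 and 3 take place on this interval.

*Step 2: contenders with the same tilt as the leader.* By Lemmas A.1 and A.3(1), at time $2s_0$ we have
$$w_*-w_u\ge\Delta_0,\qquad\text{and, if both are tilted,}\quad w'_u-w'_*\le2\bar\sigma.\tag{A.7}$$
Consider the times up to which these bounds hold with the weaker constants $\Delta_0/2$ and $3\bar\sigma$. At such times,
$$z_*-z_u\ge0.9(w_*-w_u)>0,\qquad\theta_*/\theta_u=(z_*/z_u)^{q-1}.$$
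In particular $\theta'_*\ge\theta'_u$. If $w'_u-w'_*>2\bar\sigma>2\omega$, then either $w'_u$ falls or $w'_*$ rises. The second bound in (A.7) is therefore preserved.

For the first bound, suppose that $\theta_*\le w_*+\omega$ and $\theta_u\ge w_u-\omega$. Then $\theta_u/z_u\ge0.9$, and $q\ge3$ gives
$$w_*-w_u+2\omega\ \ge\ \theta_*-\theta_u\ \ge\ \frac{2\theta_u}{z_u}(z_*-z_u)\ \ge\ 1.6\,(w_*-w_u).$$
This contradicts $\omega\ll\Delta_0$. Hence $w_*$ rises or $w_u$ falls, and $w_*-w_u$ cannot decrease. By continuity, (A.7) holds on all of $[2s_0,s]$.

*Step 3: untilted contenders against a tilted leader.* We first show that, on $[2s_0,s']$,
$$w'_*\ge\min\{\theta_*,w_*\}\tan\phi-\omega.\tag{A.8}$$
This holds at $2s_0$ by Lemma A.3(1). By (A.6) and $z_*\ge s_0/2$, we have $|\frac d{ds}\log\theta_*|\le2\Lambda$. The right side of (A.8) thus moves at speed at most $2N^q\Lambda\tan\phi<1$. Wherever (A.8) fails, $w'_*<\theta'_*-\omega$, so $w'_*$ rises. The barrier principle proves (A.8).

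Using $\cos\phi\ge1-\phi^2/2$ and $\sin\phi\tan\phi\ge\phi^2$, we deduce
$$\theta_*\ge0.95w_*\quad\Longrightarrow\quad\frac{z_*}{w_*}\ge\cos\phi+0.95\sin\phi\tan\phi-N\omega\ge1+0.4\phi^2.\tag{A.9}$$

We claim that an untilted contender satisfies $w_u\le w_*+\bar\sigma$. This is true at $2s_0$. Suppose $\bar\sigma<w_u-w_*<2\bar\sigma$. If $\theta_u<w_u-\omega$, then $w_u$ falls. Otherwise $(w_u/\tau)^{q-2}\ge1-N\omega$, and hence $(w_*/\tau)^{q-2}\ge1-\phi^2/10$. Now use the identity
$$\frac{\theta_*}{w_*}=\Big(\frac{w_*}\tau\Big)^{q-2}\Big(\frac{z_*}{w_*}\Big)^{q-1}\cos\phi.$$
Since $z_*/w_*=1+o(1)$, this ratio is at least $0.95$. Applying (A.9) to the same identity gives
$$\frac{\theta_*}{w_*}\ge\Big(1-\frac{\phi^2}{10}\Big)(1+0.8\phi^2)\Big(1-\frac{\phi^2}2\Big)\ge1+\frac{\phi^2}8,$$
so $w_*$ rises. The barrier principle proves the claim.

*Step 4: conclusion.* On $[s_2,s']$, every unit of the cell satisfies $|w_u|\le w_*+\bar\sigma$. If $w_*<2s_0$, then (A.2) and (R1) show that $w_*$ rises. Hence $w_*\ge2s_0$ throughout, so $s'=s_*$ and $s_0\le z_*\le2N^q$.

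At time $s_*$, a unit other than the leader that is not a contender has $|z_u|\le z_*-3\delta$. A contender from Step 2 has $0<z_u\le z_*-0.9\Delta_0$. For a contender from Step 3, the small gradient gives $|\theta_*-w_*|\le\lambda^8$. Then (A.9) yields $z_*\ge w_*+2\bar\sigma\ge z_u+\bar\sigma$. In every case $|z_u|\le z_*-\Delta_0/2$. ∎

By Lemma 5.4 and (A.1), at time $s_*$ every unit other than the leader satisfies
$$h_u\le\Big(1-\frac{\Delta_0}{4N^q}\Big)h_*\le(1-\lambda)h_*.$$
Let $\mathbf W^*_{\rm Adam}$ be the global minimizer that selects Adam's leaders. Lemmas A.2 and 5.2 put Adam within $2\lambda^6$ of it at iteration $\lfloor s_*/\eta\rfloor$.

### A.3 Proof for Gradient Descent

**Proof of Lemma 5.5.** Initially $L\le1$, and this sublevel set lies in $\|\mathbf W\|_F\le\sqrt{2/\lambda}$. Since $\eta H\le1$, each step stays in the cube and decreases $L$ by at least $\eta\|g_t\|_F^2/2$. Hence $\|g_t\|_F\le\lambda^9$ for some $t\le\lambda^{-19}/\eta$.

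By (A.1),
$$z_u^{(t+1)}=z_u^{(t)}\big(1+\eta\lambda(h_u^{(t)}-1)\big).$$
The factor lies in $[1/2,3/2]$, because $|c_u|\le1$ and $C_0\ge q$. Negative true units therefore stay negative, have $h_u\le0$, and shrink in absolute value.

By Lemma A.1, every other unit $u\ne *$ starts with $|z_u|/z_*\le1-N^{-5}$. While this holds, $h_u\le(1-N^{-5})h_*$, so the ratio cannot increase. Thus $h_u\le(1-\lambda)h_*$ for all $u\ne *$ at all times.

Finally, $z_*\ge\sigma_0/2$ at all times. If $\sigma_0/2\le z_*\le s_0$, then (A.2) gives $h_*>1$, so $z_*$ increases. If $z_*>s_0$, its next value is at least $s_0/2$. Lemma A.2 completes the proof. ∎

### A.4 Convergence and Generalization

**The iterates stay near the minimizer.** At a global minimizer $\mathbf W^*$, the Hessian is diagonal in our orthonormal coordinates. This follows from (5.1) and $\sigma'(0)=\sigma''(0)=0$. Its diagonal entries are $\lambda$ and
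$$\Phi''_\kappa(Z_\kappa)=-\lambda Z_\kappa(\log\psi)'(Z_\kappa)\ge\lambda.$$
Within distance $1$ of $\mathbf W^*$ we have $\|\mathbf W\|_F\le N$. There, both the norm and the Lipschitz constant of $\nabla^2L$ are at most $N^{3q}\le1/(2\lambda)$. On the ball $\mathcal B$ of radius $\lambda^2$ around $\mathbf W^*$, it follows that
$$\tfrac\lambda2I\preceq\nabla^2L\preceq\lambda^{-1}I.$$

Let $\mathcal V=\{\mathbf W\in\mathcal B:L(\mathbf W)-L^*\le\lambda^7\}$. We have shown that each algorithm enters the set $\mathcal V$ of its own minimizer by iteration $\lambda^{-19}/\eta$. Points of $\mathcal V$ are within $2\lambda^3$ of $\mathbf W^*$, so one step from $\mathcal V$ stays in $\mathcal B$.

GD decreases $L$, so it remains in $\mathcal V$. Its gradient tends to zero, so it converges to $\mathbf W^*$.

For Adam at $t\ge\lfloor s_*/\eta\rfloor$, (A.4) and smoothness give
$$L(\mathbf W^{(t+1)})-L(\mathbf W^{(t)})\le-\tfrac\eta2\|g_t\|_1+CN\eta(H\eta+\epsilon)\le-\eta\big(\tfrac12\|g_t\|_1-\lambda^9\big).$$
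If $\|g_t\|_1\ge2\lambda^9$, the objective does not increase. Otherwise strong convexity gives $L(\mathbf W^{(t)})-L^*\le4\lambda^{17}$, and the next iterate is again in $\mathcal V$. By induction, Adam never leaves $\mathcal V$.

**Exact convergence of Adam.** We use a momentum energy estimate of the type in Barakat and Bianchi (2020). Let $D_t=\sqrt{\nu_t}+\epsilon$ and $G_t=\|\mu_t^2/D_t\|_1$. We have $D_t\ge\sqrt{\beta_1}D_{t-1}$ and $(1-\beta_1)g_t=\mu_t-\beta_1\mu_{t-1}$. Therefore
$$(1-\beta_1)\langle g_t,A_t\rangle\ge G_t-\tfrac12\beta_1^{3/4}(G_t+G_{t-1}).$$
Also $\|A_t\|_F^2\le G_t/\epsilon$ and $1-\beta_1^{3/4}\ge\frac34(1-\beta_1)$. Summing the smoothness inequality gives, for every $T$,
$$L(\mathbf W^{(0)})\ge\eta\Big(\frac34-\frac{H\eta}{2\epsilon}\Big)\sum_{t\le T}G_t.$$
If $\eta\le\lambda^{C_0}\epsilon$, the bracket is at least $1/4$, so $G_t\to0$. Since $D_t$ is bounded, $\mu_t\to0$ and then $g_t\to0$. Strong convexity on $\mathcal B$ gives convergence. This proves part 1.

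**Test error.** GD selects a true unit in each cell. By (5.1), its margin on a test example in cell $\kappa$ is $Z_\kappa^q\ge\rho/2$. When $\vartheta=0$, Adam has the same leaders and hence the same minimizer.

When $\vartheta=\phi$, let $a$ and $a'$ be the spurious features that Adam selects in $\kappa$ and $\bar\kappa$. Its test margin is
$$Z_\kappa^q\,\mathbb 1[b_a=1]-2^{-q}Z_{\bar\kappa}^q\,\mathbb 1[b_{a'}=-1/2].$$
With probability at least $(1-p)^2$ we have $b_a=b_{a'}=-1/2$, and the margin is then at most $-\rho/2^{q+1}$. This proves part 2.

**Symmetry.** In each cell, let $Q$ exchange the coordinates $z_u$ of the two algorithms' leaders, and let it fix all other orthonormal coordinates. Both leaders are consistent, so they enter every training logit in the same way. This proves part 3 and completes the proof of Theorem 4.1. ∎

## Appendix B. Proof of Theorem 4.2: Matching Upper Bound

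The margin of $\mathbf V_k$ is at most $\|\mathbf V_k\|_F^q$, so $B\ge1$. We may assume $B^2\le n$, since otherwise the bound is trivial. After projecting, we may also assume that the filters of $\mathbf V_k$ lie in $E_k$.

**Norms and margins.** Let $\mathbf W$ be a global minimizer, and let $\mathbf W_k$ be obtained by projecting its filters onto $E_k$. Replacing $\mathbf W_k$ by $\rho^{1/q}\mathbf V_k$ does not affect examples in the other subspaces. Optimality gives
$$\frac1n\sum_{i\text{ in }E_k}\log(1+e^{-f_i})+\frac\lambda2\|\mathbf W_k\|_F^2\le\lambda+\frac\lambda2B^2\rho^{2/q}\le2\lambda B^2\rho^{2/q}.$$
Each individual loss is at most $2n^2\lambda\rho\le\sqrt\lambda/2$, so $f_i\ge\rho/2$. Multiplying $\mathbf W$ by $(2/\rho)^{1/q}$ leaves its test error unchanged. The rescaled network has training margins at least $1$ and belongs to
$$\mathcal H=\{\mathbf W:\|\mathbf W_k\|_F\le3B\text{ for all }k\}.$$

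**Covering.** Fix $2n$ examples and put $\varepsilon_0=1/(6q(6B)^{q-1})$. Their $4nmP$ preactivations have the form $\langle\mathbf W,\Psi\rangle$ with $\|\Psi\|_F\le1$.

Given $\mathbf W\in\mathcal H$ and $k$, start from $\mathbf Y=0$. While some preactivation of an example in $E_k$ has $|\langle\mathbf W_k-\mathbf Y,\Psi\rangle|>\varepsilon_0$, add $\pm\varepsilon_0\Psi$ to $\mathbf Y$, with the sign of this inner product. Each addition decreases $\|\mathbf W_k-\mathbf Y\|_F^2$ by at least $\varepsilon_0^2$. The process ends within $9B^2/\varepsilon_0^2$ additions, with $\|\mathbf Y\|_F\le6B$.

On one example, the preactivation vectors $z$ of $\mathbf W_k$ and $\tilde z$ of $\mathbf Y$ have Euclidean norm at most $6B$, by the spectral norm assumption. Since $q-1\ge2$, the two margins differ by at most
$$q\varepsilon_0\sum_l\big(|z_l|^{q-1}+|\tilde z_l|^{q-1}\big)\le2q\varepsilon_0(6B)^{q-1}=\tfrac13.$$
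Thus the margins of $\mathcal H$ on these examples have a uniform $1/3$-cover of size at most
$$\mathcal C=(8nmP+1)^{9KB^2/\varepsilon_0^2}.$$

**Symmetrization.** Let $\varepsilon n\ge8$. Suppose some member of $\mathcal H$ has training margins at least $1$ and test error above $\varepsilon$. With conditional probability at least $1/2$, it makes at least $\varepsilon n/2$ errors on an independent second sample of size $n$. Its cover element then exceeds $1/2$ on the whole first sample and is below $1/2$ on at least $\varepsilon n/2$ points of the second.

Now swap corresponding points of the two samples independently at random. For a fixed cover element, this pattern has probability at most $2^{-\varepsilon n/2}$. The original event therefore has probability at most $2\mathcal C\,2^{-\varepsilon n/2}$. This is at most $1/n$ for $\varepsilon=CB^{2q}K\log(nmP)/n$. ∎

## Appendix C. Proof of Theorem 4.3: The Original Model

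With probability $1-O(n^{-2})$, the vectors $\boldsymbol\xi_i$ have disjoint supports, all have norm at most $1$, and each class has at least $n/3$ examples. The first event fails with probability at most $n^2d_0^2/(d-1)$. The other two follow from chi-square and binomial tail bounds. We condition on these events.

Set $\mathbf w_{j,1}=j(2\rho)^{1/q}\mathbf e_1$ and all other filters to zero. Every margin is then $2\rho(1-\alpha^q)\ge\rho$, so $L^*\le3\lambda\rho^{2/q}$.

Suppose $L(\mathbf W)\le nL^*/600$. Each individual loss is at most $n^2\lambda\rho\le\sqrt\lambda/2$, so every training margin is at least $\rho/2$. Also $\|\mathbf W\|_F^2\le n\rho^{2/q}/100$. Let $\mathbf U=(2/\rho)^{1/q}\mathbf W$, viewed as a matrix whose rows are the filters. It has training margins at least $1$ and $\|\mathbf U\|_F^2\le n/50$.

By Bessel's inequality, $\sum_i\|\mathbf U\boldsymbol\xi_i\|_2^2\le n/50$. Each class therefore contains an example with $\|\mathbf U\boldsymbol\xi_i\|_2\le1/4$. Moreover, $\alpha\|\mathbf U\mathbf e_1\|_2\le1/4$. Whenever $\|\mathbf U\boldsymbol\xi\|_2\le1/4$, the noise patch changes the margin by at most
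$$\|\mathbf U(\boldsymbol\xi-\alpha y\mathbf e_1)\|_2^q\le\tfrac18.$$
Applying this to the two examples just found shows that the feature patch contributes at least $7/8$ for either label. A test example can thus be misclassified only if $\|\mathbf U\boldsymbol\xi\|_2>1/4$. By Markov's inequality, this has probability at most
$$16\|\mathbf U\|_F^2\,\frac{d_0\sigma_p^2}{d-1}\le\frac nd.\qquad∎$$
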